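# THE COMPUTATIONAL COST OF SPECTRAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

The computation needed to estimate the spectral density of a stationary Gaussian sequence from $n$ observations is studied. The density is bounded above and below and lies in a Sobolev class of order $\beta$, and the loss is integrated squared error. Order $n\log n$ operations are shown to be necessary for every estimate which attains the minimax rate, is locally Lipschitz in the data, and is computed as stably as the usual Fast Fourier Transform method, in a first order model of rounding. The estimate need not be quadratic and the program may branch. The periodic smoothing spline meets this bound, while for $\beta>\frac12$ order $n$ operations suffice in the corresponding regression problem. A second bound assumes neither continuity nor stability. It concerns programs with read-only data, $T$ steps and $S\ge C\log T$ bits of storage, which print each coefficient of the estimate once, in any fixed orthonormal system. Their minimax risk is found to be $\min(n,T)^{-2\beta/(2\beta+1)}+(TS)^{-\beta/(\beta+1)}$, up to logarithmic factors in the second term.

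*AMS subject classifications.* Primary 62M15, 68Q17; secondary 65G50.

*Key words and phrases.* Spectral density estimation, smoothing splines, Fast Fourier Transform, minimax risk, numerical stability, time and storage.

**1. Introduction.** Cogburn and Davis [8] applied one smoother, the periodic spline, to two problems: recovering a periodic function from noisy values, and estimating a spectral density. Statistically the two have turned out to be very close. For smoothness above $\frac12$, a Gaussian time series is asymptotically equivalent to an observation of its log spectrum in white noise (Golubev, Nussbaum and Zhou [11]). The last section of [8] compares spectral estimates in another way, by counting operations, and the faster of its two methods takes order $n\log n$. This paper asks whether such a cost belongs to the method or to the problem.

Let $X=(X_1,\dots,X_n)$ be a segment of a real stationary Gaussian sequence with mean zero, covariances $\rho_k$ and spectral density $f(\omega)=\sum\rho_ke^{ik\omega}$. For a fixed $\beta>0$ let
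$$\mathscr F=\{f:\ \tfrac12\le f\le\tfrac32,\ \textstyle\sum|k|^{2\beta}\rho_k^2\le1\},\qquad R=\sup_{f\in\mathscr F}E_f\|\hat f-f\|^2 .$$
With unlimited computation, the least possible $R$ has order $r_n=n^{-2\beta/(2\beta+1)}$.

Section 2 defines arithmetic programs, whose output is required to be locally Lipschitz in the data, together with a measure $K$ of their rounding error. The spline estimate computed by the Fast Fourier Transform (FFT) has $R=O(r_n)$ and $K=O(r_n\log n)$. Section 3 shows that every program with these two properties takes order $n\log n$ operations at least. Section 4 drops the conditions of continuity and stability, limits the storage instead, and bounds the risk in terms of the product of time and storage. Section 5 gives algorithms which attain the first bound up to constants and the second up to logarithms. It also shows that the first bound fails for regression.

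The earlier lower bounds closest to these concern the exact evaluation of a specified map. Morgenstern [15] treats the Fourier transform, and Bürgisser and Lotz [7] convolution, by programs with bounded coefficients. Ailon [2], [3] uses an entropy argument to show that a linear program faster than the FFT must be ill conditioned. The idea of obtaining lower bounds from a stability requirement goes back to Miller [14]. Bounds on time and storage for exact convolution are given by Abrahamson [1]. None of this settles the statistical question, since no map is specified: any estimate will do if its risk is within a constant factor of the best. In statistics, computational lower bounds have commonly rested on unproved hardness assumptions, as in [4], or on reading the data as a stream, as in [9] and [17]. Neither is assumed here.

For functions, $\langle g,h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g\bar h$ and $\|g\|^2=\langle g,g\rangle$. For vectors, $|a|$ is the Euclidean length. The letters $c$ and $C$ denote positive constants which may change from line to line and depend only on $\beta$ and on parameters declared fixed.

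**2. Arithmetic programs.** An *arithmetic program* with input $x\in\mathbb R^n$ sets $v_t=x_t$ for $t\le n$ and then performs at most $T$ operations
$$v_i=F_i(v_{i'},v_{i''}),\qquad i',i''<i,\quad i=n+1,n+2,\dots .$$
Constants and functions of one operand are included. The program returns
$$\hat f=\sum_{j=1}^N v_{o(j)}e_j ,$$
where $e_1,\dots,e_N$ is any fixed real orthonormal system. The output may thus consist of weighted covariances, wavelet coefficients, or scaled values on a lattice of frequencies.

The list of operations and the output addresses $o(j)$ may depend on $x$, so tests and addressing are free. Two conditions are imposed.

(i) For almost every $x$, the list and the addresses are constant on a neighborhood of $x$, and each $F_i$ is continuously differentiable near the operands which occur. Such an $x$ is called *regular*.

(ii) The map $x\mapsto\hat f$ is locally Lipschitz.

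At a regular $x$, let $a_i=\nabla v_i\in\mathbb R^n$, and let $\alpha_i',\alpha_i''$ be the partial derivatives of $F_i$. Then
$$a_i=\alpha_i'a_{i'}+\alpha_i''a_{i''}. \tag{1}$$
Let $\gamma_{li}$ be the derivative of $v_l$ with respect to a perturbation added to $v_i$. The effect of that perturbation on the estimate is $b_i=\sum_j\gamma_{o(j),i}\,e_j$. Define
$$K(x)=\sum_{i>n}\big(|\alpha_i'a_{i'}|^2+|\alpha_i''a_{i''}|^2\big)\|b_i\|^2+\sum_j|a_{o(j)}|^2,\qquad K=\sup_{f\in\mathscr F}E_fK(X). \tag{2}$$

To interpret (2), suppose the data carry small independent errors of variance $u^2$. Then $v_i$ inherits an error of variance $u^2|a_i|^2$, and this determines how many of its digits are significant. If every number receives a fresh error of this size each time it is used or returned, the mean square error added to $\hat f$ is $u^2K(x)$ to first order. When $v_i$ is linear in the data, $|a_i|^2$ is within a factor 2 of $Ev_i^2$, so the error has the size of a floating point rounding. Placing the errors on the operands corresponds to arithmetic without a guard digit (see [12]). A sequence of programs will be called *stable* if $K=O(R\log n)$.

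We need a way to measure how far a gradient has spread over the observations. For an integer $m\ge2$ define $\Omega:\mathbb R^n\to\mathbb R^n$ by $\Omega(0)=0$ and
$$\Omega(a)_t=a_t\log_+\big(m^{1/2}|a_t|/|a|\big).$$
Then $\Omega(\alpha a)=\alpha\Omega(a)$ for real $\alpha$, and $|\Omega(a)|\le\frac12(\log m)|a|$. For a coordinate vector, $\Omega(a)=\frac12(\log m)a$. Moreover, $\Omega(a)$ always has fewer than $m$ nonzero coordinates. Maps of this kind were introduced by Kalton and Peck [13], and the next lemma is their inequality.

LEMMA 1. *For all $a$ and $b$, $\ |\Omega(a+b)-\Omega(a)-\Omega(b)|\le3(|a|+|b|)$.*

PROOF. Let $s=|a|+|b|>0$ and $h(y)=y\log_+(m^{1/2}|y|/s)$. Let $d$ be one of $a$, $b$, $a+b$. The vector with coordinates $h(d_t)$ differs from $\Omega(d)$ in length by at most $|d|\log(s/|d|)\le s/e$.

Next put $s_t=|a_t|+|b_t|$. In the same way,
$$\big|h(d_t)-d_t\log_+(m^{1/2}s_t/s)\big|\le|d_t|\log(s_t/|d_t|)\le s_t/e .$$
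The subtracted term is linear in $d$, so $|h(a_t+b_t)-h(a_t)-h(b_t)|\le3s_t/e$. Since $\sum s_t^2\le s^2$, the total is at most $6s/e<3s$. ∎

For a matrix $W$ with rows $W_1,\dots,W_M\in\mathbb R^n$, let
$$\Lambda(W)=\max\{|Wd|:\ |d|=1,\ d\text{ has at most }3m\text{ nonzero coordinates}\}.$$

LEMMA 2. *Let $\varphi_1,\dots,\varphi_M$ be real orthonormal functions. At every regular $x$, and for every $W$,*
$$\sum_{k=1}^M W_k\cdot\nabla\langle\hat f,\varphi_k\rangle\le\Lambda(W)\,K(x)^{1/2}\Big(M^{1/2}+\frac{9\,T^{1/2}}{\log m}\Big). \tag{3}$$

PROOF. For $i>n$ put
$$d_i=\Omega(a_i)-\alpha_i'\Omega(a_{i'})-\alpha_i''\Omega(a_{i''}).$$
This vector has at most $3m$ nonzero coordinates, and $|d_i|\le3(|\alpha_i'a_{i'}|+|\alpha_i''a_{i''}|)$ by Lemma 1. The vectors $\Omega(a_i)$ satisfy the recursion (1) with forcing terms $d_i$. Their initial values are $\frac12(\log m)a_t$, $t\le n$. Hence
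$$\Omega(a_l)=\tfrac12(\log m)\,a_l+\sum_{i>n}\gamma_{li}d_i . \tag{4}$$

Write $Pg=(\langle g,\varphi_k\rangle)_{k\le M}$ and $c_j=Pe_j$. By Bessel's inequality,
$$|Pg|\le\|g\|,\qquad\sum_j(c_j\cdot p)^2\le|p|^2\quad(p\in\mathbb R^M),\qquad\sum_j|c_j|^2\le M. \tag{5}$$
The left side of (3) is $\sum_jc_j\cdot Wa_{o(j)}$. By (4), its product with $\frac12\log m$ equals
$$\sum_jc_j\cdot W\Omega(a_{o(j)})-\sum_{i>n}Pb_i\cdot Wd_i .$$
Here $W$ acts only on vectors with at most $3m$ nonzero coordinates. By (2), (5) and the Schwarz inequality, the first sum is at most $\frac12(\log m)\Lambda(W)(MK(x))^{1/2}$. The second is at most $3\Lambda(W)(2TK(x))^{1/2}$ in absolute value. Since $6\sqrt2<9$, (3) follows. ∎

The logarithm in $\Omega$ plays the part of the entropy in [2]. Cutting it off at $m$ coordinates is what makes the lemma useful when the outputs are far fewer than the inputs. The operator norm of $W$ is then large, but only its norm on sparse vectors enters (3).

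**3. Estimation of the spectral density by stable programs.** For a bounded, real, even function $g$, let $H(g)$ be the $n\times n$ symmetric matrix whose $(s,t)$ entry is the $(s-t)$th Fourier coefficient of $g$. Thus $X$ has covariance matrix $H(f)$. If $D(\omega)=\sum d_te^{it\omega}$, then
$$d\cdot H(g)d=\langle g,|D|^2\rangle,\qquad|H(g)d|\le\|gD\| . \tag{6}$$
In particular $H$ preserves order, and $H(g)^2\le H(g^2)$. The same is true of the principal submatrices on any set of indices.

Both lower bounds will use the following prior distribution. Fix a smooth $\psi$ with compact support in $(0,\pi)$ and $\int\psi^2=\pi$. For $k=1,\dots,M$ and $|\omega|\le\pi$ let
$$\varphi_k(\omega)=M^{1/2}\psi\big(M|\omega|-(k-1)\pi\big).$$
These functions are even and orthonormal. Their supports are disjoint, so $\sum\varphi_k^2\le CM$. Put
$$f_z=1+\delta\sum_{k=1}^Mz_k\varphi_k,\qquad\delta=c_0M^{-\beta-1/2},\qquad z\in[-1,1]^M. \tag{7}$$
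For each integer $l\ge0$, the $l$th derivative of $f_z-1$ has norm at most $C_lc_0M^{l-\beta}$. Interpolating by Hölder's inequality gives $\sum|k|^{2\beta}\rho_k^2\le Cc_0^2$. We fix $c_0\le1$ so small that $c_0\sup|\psi|\le\frac14$ and every $f_z$ is in $\mathscr F$.

Let the $z_k$ be independent with density $\frac34(1-y^2)$ on $[-1,1]$. They have mean 0 and variance $\frac15$. Integration by parts, as in the van Trees inequality [10], gives
$$E\,z_kG(z)=E\,s(z_k)\frac{\partial G}{\partial z_k},\qquad s(y)=\frac{1-y^2}4 . \tag{8}$$
An expectation without subscript will refer to the joint law of $z$ and $X$. Write $\Sigma=H(f_z)$ and $Y=\Sigma^{-1}X$, and note that $\Sigma^{-1}\le2I$. The derivative of the log likelihood when $f_z$ is moved in the direction $u$ is
$$\ell(u)=\tfrac12\big\{Y\cdot H(u)Y-\operatorname{tr}\Sigma^{-1}H(u)\big\}. \tag{9}$$

We apply Lemma 2 to the random matrix with rows $W_k=s(z_k)H(\varphi_k)Y$.

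LEMMA 3. *For $n\ge2$, $\ E\Lambda(W)^2\le C(M+m^2\log n)$.*

PROOF. Fix $z$, and fix a unit vector $d$ with at most $3m$ nonzero coordinates. Let $A$ be the matrix with rows $H(\varphi_k)d$, so that $|Wd|\le|AY|$. By (6), the sum of squares of the entries of $A$ is at most $\sum\|\varphi_kD\|^2\le CM$. Also, for $p\in\mathbb R^M$,
$$|A^{\mathsf T}p|\le\big\|D\textstyle\sum p_k\varphi_k\big\|\le|p|\sup|D|\le(3m)^{1/2}|p| .$$
Now $Y=\Sigma^{-1/2}\xi$ with $\xi$ standard normal. So $|AY|$ has mean at most $CM^{1/2}$, and it is a Lipschitz function of $\xi$ with constant $(6m)^{1/2}$. Gaussian concentration gives
$$\Pr(|Wd|>CM^{1/2}+y)\le e^{-y^2/(12m)}.$$
Taking a $\frac12$-net on each possible support, we obtain at most $(5n)^{3m}$ vectors $d$ such that $\Lambda(W)\le2\max|Wd|$. A union bound and integration over $y$ finish the proof. ∎

THEOREM 1. *Fix $\varepsilon>0$. There is a $c>0$ such that the following holds for all large $n$. If $0<r\le n^{-\varepsilon}$, then every arithmetic program with $R\le r$ and $K\le c$ satisfies*
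$$TK\ge c\,r^{-1/(2\beta)}(\log n)^2 .$$

PROOF. Let $M$ be the largest integer with $20r\le c_0^2M^{-2\beta}=\delta^2M$, and let $m=\lfloor M^{1/4}\rfloor$. Then $M\ge cr^{-1/(2\beta)}\ge cn^{\varepsilon/(2\beta)}$. For large $n$ it follows that $m^2\log n\le M$ and $\log m\ge c\log n$.

Put $\hat z_k=\langle\hat f-1,\varphi_k\rangle/\delta$. Bessel's inequality gives $E|\hat z-z|^2\le r/\delta^2\le M/20$. Therefore
$$E\,z\cdot\hat z\ge\frac M5-\Big(\frac M5\cdot\frac M{20}\Big)^{1/2}=\frac M{10}. \tag{10}$$

By (8) and (9), $Ez_k\hat z_k=E\,s(z_k)\hat z_k\,\ell(\delta\varphi_k)$. Differentiation under the integral is allowed because $\hat z_k$ and the score have second moments bounded in $z$. For fixed $z$, apply the Gaussian identity $E_z\,Y\cdot V(X)=E_z\operatorname{div}V(X)$ to $V=\hat z_kH(\varphi_k)Y$. This is valid because $\hat z_k$ is locally Lipschitz, and both it and its gradient are square integrable when $R$ and $K$ are finite. The trace in (9) cancels, leaving
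$$Ez_k\hat z_k=\tfrac12E\,W_k\cdot\nabla\langle\hat f,\varphi_k\rangle .$$

Sum over $k$ and use (10), Lemmas 2 and 3, and the Schwarz inequality. The result is
$$\frac M5\le C(MK)^{1/2}\Big(M^{1/2}+\frac{T^{1/2}}{\log n}\Big).$$
If $K$ is below a small constant, the first term on the right is at most $M/10$. Then $TK\ge cM(\log n)^2$. ∎

COROLLARY 1. *Fix $B>0$. The following hold for arithmetic programs when $n$ is large.*

(a) *If $R\le Br_n$ and $K\le\kappa R$, where $0<\kappa\le(\log n)^2$, then $T\ge cn(\log n)^2/\kappa$. In particular, stable programs which attain the minimax rate need $T\ge cn\log n$.*

(b) *If $T\le Bn$ and $K\le BR\log n$, then $R\ge c\,(n/\log n)^{-2\beta/(2\beta+1)}$.*

PROOF. Take $\varepsilon=\beta/(2\beta+1)$. For (a), use $r=Br_n$ and the identity $r_n^{-1-1/(2\beta)}=n$. For (b), there is nothing to prove if $R>n^{-\varepsilon}$. Otherwise the theorem with $r=R$ gives $B^2nR\log n\ge cR^{-1/(2\beta)}(\log n)^2$. ∎

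The proof used only that the $\varphi_k$ are even and orthonormal, that $\sum\varphi_k^2\le CM$, and that the $f_z$ lie in the model and between $\frac12$ and $\frac32$. It therefore applies to moving averages of order $p$ with spectra in this range, when $(\log n)^2\le p\le cn^{1/2}$. Taking $\varphi_k=\sqrt2\cos k\omega$ and $\delta^2=20B/n$ shows that risk $Bp/n$ and $K\le c$ over that model force $TK\ge cp(\log p)^2$.

The stability hypothesis is a strict one. Once $\kappa$ reaches $(\log n)^2$, the corollary gives only order $n$. Some such hypothesis is needed, however. The preprint [16] computes the exact discrete Fourier transform in $o(n\log n)$ operations with unrestricted coefficients, and inserting that algorithm in the program of Section 5 gives the rate $r_n$ at the same cost. By Corollary 1, the resulting program cannot be stable. Nor can condition (ii) simply be removed: since tests are free, a piecewise constant estimate would have $K=0$ and would cost only $N$ operations.

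**4. Limited storage.** We now drop all conditions on the arithmetic. A *sequential program* with $T\ge2$ steps and $S\ge1$ bits of storage has $2^S$ states and starts in a fixed one. At each step it reads one observation, whose index is a function of the step number and the state. It then moves to a new state and may print one pair $(j,y_j)$. These actions are arbitrary measurable functions of the step number, the state and the value read.

Each $j\le N$ must be printed exactly once, in any order, and the estimate is $\hat f=\sum y_je_j$. Thus $N\le T$. The data may be read repeatedly and in any order, but they cannot be overwritten, and the output cannot be read back.

Following Borodin and Cook [5], we cut the computation into short stages and show that no stage can produce much useful output. This requires bounds on what can be learned from a few observations chosen adaptively.

A *sampling rule* reads observations in turn, each index and the decision to stop being determined by the values already read. Let $A$ be the set of indices read, and let $\tau=(A,X_A)$. The event $\{A=A_0\}$ is determined by $X_{A_0}$. Hence the likelihood of $\tau$ is the ordinary Gaussian density $p_f(X_A)$, just as if $A$ had been fixed. With the prior (7), write $\bar z=E(z\mid\tau)$.

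LEMMA 4. *Suppose a sampling rule reads at most $q$ distinct observations, and let $\eta=q\delta^2+M^{-\beta}$.*

(a) *For every $v\in\mathbb R^M$, $\ Ee^{v\cdot\bar z}\le e^{\eta|v|^2}$.*

(b) *If $q\delta^2\le\frac12$, then for every event $G$,*
$$|E(z\mid\tau,G)-\bar z|^2\le2\log\frac1{\Pr(G\mid\tau)} .$$

PROOF. In this proof, $X$ and all the matrices $H(\cdot)$ are restricted to $A$. The quantities $\Sigma$, $Y$ and $\ell$ are formed from these restrictions.

(a) The coordinates with $|v_k|>M^\beta$ contribute at most $M^{-\beta}|v|^2$ to $v\cdot\bar z$. It is therefore enough to obtain the bound $e^{q\delta^2|v|^2}$ when all $|v_k|\le M^\beta$. Applying (8) to the likelihood gives
$$v\cdot\bar z=E(\ell(u)\mid\tau),\qquad u=\delta\sum v_ks(z_k)\varphi_k .$$
Here $|u|\le\frac1{16}$ and $\|u\|^2\le\delta^2|v|^2/16$.

Fix $z$, and put $u_1=u+16u^2$, $H_1=H(u_1)$ and $\Sigma_1=\Sigma+H_1$. Then $|u_1|\le2|u|$ and $f_z+u_1\ge\frac14$. By (6),
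$$H_1\Sigma_1^{-1}H_1\le4H(u_1^2)\le16H(u^2).$$
Consequently
$$\Sigma^{-1}-\Sigma_1^{-1}=\Sigma^{-1}\big(H_1-H_1\Sigma_1^{-1}H_1\big)\Sigma^{-1}\ge\Sigma^{-1}H(u)\Sigma^{-1}.$$
Also $\log\det(\Sigma^{-1}\Sigma_1)\le\operatorname{tr}\Sigma^{-1}H_1$. Together these give
$$\log\frac{p_{f_z+u_1}(X_A)}{p_{f_z}(X_A)}\ge\ell(u)-8\operatorname{tr}\Sigma^{-1}H(u^2)\ge\ell(u)-16q\|u\|^2 .$$
The likelihood ratio has expectation 1 under any sampling rule. So $E_ze^{\ell(u)}\le e^{q\delta^2|v|^2}$, and (a) follows from Jensen's inequality.

(b) The second derivative of the log likelihood in the direction $u=\delta\sum v_k\varphi_k$ is
$$\tfrac12\operatorname{tr}\big(\Sigma^{-1}H(u)\big)^2-Y\cdot H(u)\Sigma^{-1}H(u)Y\le2\operatorname{tr}H(u)^2\le2q\delta^2|v|^2 .$$
The log prior has Hessian at most $-2I$. So the log posterior has Hessian at most $-I$, whatever values were read, and the same is true of its exponential tilts. By the inequality of Brascamp and Lieb [6], a density on a convex set with this property has covariance at most $I$. Integrating twice gives
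$$E\big(e^{v\cdot(z-\bar z)}\mid\tau\big)\le e^{|v|^2/2}.$$
For $v=E(z\mid\tau,G)-\bar z$, the left side is at least $\Pr(G\mid\tau)e^{|v|^2}$ by Jensen's inequality. ∎

Expanding (a) at $v=0$ gives $E|\bar z|^2\le2\eta M$. Any estimate based on $\tau$ therefore has Bayes risk at least $\delta^2M(\frac15-2\eta)$. Taking $M=\lceil Cq^{1/(2\beta+1)}\rceil$ with $C$ large, we obtain
$$R\ge cq^{-2\beta/(2\beta+1)}. \tag{11}$$
For $q=n$ this is the usual minimax bound.

The next lemma allows for an arbitrary output system and an arbitrary order of printing. The vectors $c_j$ are those in (5).

LEMMA 5. *If $\eta\le1/(400\log3N)$, there is a function $p$ of $\tau$ such that $Ee^{|p|^2}\le2$ and $|c_j\cdot(\bar z-p)|\le|c_j|/5$ for every $j$.*

PROOF. Begin with the zero subspace, and let $p$ be the projection of $\bar z$ on the current subspace. As long as some $c_j$ violates the required inequality, add the first such $c_j$ to the subspace. Each addition raises the dimension by one and raises $|p|^2$ by at least $\frac1{25}$. The process therefore stops at some dimension $l$, with $|p|^2\ge l/25$.

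For a fixed projection $Q$ of rank $l$ and an independent standard normal vector $\xi$, Lemma 4(a) gives
$$Ee^{|Q\bar z|^2/(8\eta)}=Ee^{Q\xi\cdot\bar z/(2\sqrt\eta)}\le Ee^{|Q\xi|^2/4}=2^{l/2}.$$
At most $N^l$ subspaces of dimension $l$ can arise. Hence
$$Ee^{|p|^2/(16\eta)}\le\sum_{l\ge0}N^l2^{l/2}e^{-l/(400\eta)}\le\sum_{l\ge0}(\sqrt2/3)^l<2 .$$
Since $16\eta\le1$, the lemma follows. ∎

THEOREM 2. *Every sequential program, with any fixed orthonormal output system, satisfies*
$$R\ge c\,\big\{\min(n,T)^{-2\beta/(2\beta+1)}+(TS\log T)^{-\beta/(\beta+1)}\big\}.$$

PROOF. The first term comes from (11). For the second, let
$$M=\big\lceil C_1(TS\log3T)^{1/(2\beta+2)}\big\rceil,\qquad q=\big\lfloor(800\,\delta^2\log3T)^{-1}\big\rfloor .$$
If $C_1$ is large, then $M^{-\beta}\le1/(800\log3T)$ and $q\ge1$. Lemmas 4 and 5 then apply to any rule which reads at most $q$ observations.

Cut the steps into consecutive stages of length $q$, the last possibly shorter. Consider one stage, and let $\sigma$ be the state in which the program enters it. For each fixed state $h$, running the stage from $h$ on the data $X$ is a sampling rule. Let $\tau_h$, $\bar z_h$ and $p_h$ be the quantities attached to that rule. Put
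$$\zeta=E(z\mid\sigma,\tau_\sigma),\qquad\pi_h=\Pr(\sigma=h\mid\tau_h).$$
We have $E(1/\pi_\sigma)=\sum_hE(1_{\{\sigma=h\}}/\pi_h)\le2^S$. Lemma 4(b) and Jensen's inequality therefore give $E|\zeta-\bar z_\sigma|^2\le2S\log2$. Similarly, Lemma 5 gives
$$E|p_\sigma|^2\le\log\sum_hEe^{|p_h|^2}\le(S+1)\log2 .$$
Thus $p=\zeta-\bar z_\sigma+p_\sigma$ satisfies
$$E|p|^2\le6S,\qquad|c_j\cdot(\zeta-p)|\le|c_j|/5\quad\text{for all }j. \tag{12}$$
In the first stage the state is fixed, and $6S$ may be replaced by 1.

Let $V$ be the set of indices printed during the stage. Both $V$ and the values printed are functions of $(\sigma,\tau_\sigma)$. Since $\langle f_z,e_j\rangle=\langle1,e_j\rangle+\delta\,c_j\cdot z$, conditioning gives
$$E\sum_{j\in V}\big(y_j-\langle f_z,e_j\rangle\big)^2\ge\delta^2E\sum_{j\in V}\big\{(c_j\cdot z)^2-(c_j\cdot\zeta)^2\big\}.$$
By (5) and (12),
$$\sum_{j\in V}(c_j\cdot\zeta)^2\le2|p|^2+\tfrac2{25}\sum_{j\in V}|c_j|^2 .$$

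The sets $V$ of the different stages partition $\{1,\dots,N\}$, and there are at most $T/q$ stages after the first. The component of $f_z$ orthogonal to all the $e_j$ has mean square norm at least $\delta^2(M-\sum|c_j|^2)/5$. Adding all these contributions,
$$R\ge\delta^2\Big(\frac M5-\frac{2M}{25}-2-\frac{12\,ST}q\Big).$$
Now $ST/q\le1600\,\delta^2ST\log3T\le1600\,M/C_1^{2\beta+2}$, and $M\ge C_1$. For large $C_1$ we conclude that $R\ge\delta^2M/10=c_0^2M^{-2\beta}/10$, which is the assertion. ∎

**5. Numerical algorithms.** It remains to show that the bounds can be attained. The estimates used for this purpose are classical; what has to be checked is their cost.

Fix an integer $\nu\ge\max(1,\beta/2)$. In its covariance weighting form, the spline estimate of [8] is
$$\hat f(\omega)=\hat\rho_0+2\sum_{k=1}^{n-1}w_k\hat\rho_k\cos k\omega,\qquad w_k=\frac1{1+(k/\lambda)^{2\nu}},\qquad\hat\rho_k=\frac1n\sum_{t=1}^{n-k}X_tX_{t+k}. \tag{13}$$
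We take $\lambda=n^{1/(2\beta+1)}$, so that $\sum w_k^2\le C\lambda$ and $\lambda/n=\lambda^{-2\beta}=r_n$.

THEOREM 3. *The estimate* (13) *is computed by an arithmetic program with $R\le Cr_n$, $T\le Cn\log n$ and $K\le Cr_n\log n$.*

PROOF. Since $\|f\|\le\frac32$, each $\hat\rho_k$ has variance at most $C/n$. The bias of the $k$th coefficient is at most
$$|\rho_k|\big\{\min(1,(k/\lambda)^{2\nu})+\min(1,k/n)\big\}.$$
Hence $R\le C(\lambda/n+\lambda^{-2\beta}+n^{-2\min(\beta,1)})\le Cr_n$.

Pad the data with zeros to a length $L$ which is a power of 2, with $2n\le L<4n$. Let $U$ be the unitary Fourier matrix. Compute in turn
$$Z=UX,\qquad I_j=|Z_j|^2,\qquad\hat\rho_k=n^{-1}L^{1/2}\operatorname{Re}(U^*I)_k ,$$
and return the coefficients of (13) in the system $1,\sqrt2\cos k\omega$. The normalized FFT consists of $O(\log n)$ layers. Each layer is an orthogonal map of $\mathbb R^{2L}$ in which every new coordinate combines at most two old ones, with $\alpha_i'^2+\alpha_i''^2=1$. This gives the bound on $T$. By orthogonality, the sum of $\|b_i\|^2$ over a layer is the same for all layers of one transform.

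In the first transform every gradient has length at most 1. Also $\|\partial\hat f/\partial I_j\|^2\le C\lambda/n^2$. So each layer, and likewise the squaring step, contributes to $K(X)$ at most
$$\frac{C\lambda}{n^2}\sum_j4I_j=\frac{4C\lambda|X|^2}{n^2}.$$
The expectation of this is $O(r_n)$.

In the second transform every number has the form $v=\sum g_jI_j$ with a fixed real vector $g$, $|g|\le1$. Since $EI_j\le3n/(2L)\le1$,
$$E|\nabla v|^2\le4\sum g_j^2\,EI_j\le4 .$$
Here the $b_i$ are not random, and their squared norms sum over a layer to at most $2Ln^{-2}\sum w_k^2\le Cr_n$. So each of these layers contributes $O(r_n)$ to $K$, as do the final scaling and the output terms. Summing over the layers gives the bound on $K$. ∎

By (11) this program is stable. The least number of operations with which a stable program attains the minimax rate is therefore of exact order $n\log n$. Applying the same program to the first $\lfloor n/\log n\rfloor$ observations shows that Corollary 1(b) is also sharp when $B$ is large. Within a budget of order $n$, no stable program improves in rate on discarding the rest of the data.

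For regression the cost is lower.

THEOREM 4. *Let $\beta>\frac12$ and let $n$ be a power of 2. Suppose the data are $f(2\pi t/n)+\xi_t$, $0\le t<n$, where $f\in\mathscr F$ and the $\xi_t$ are independent standard normal. Then there is an arithmetic program with $R\le Cr_n$, $K\le Cr_n\log n$ and $T\le Cn$.*

PROOF. Let $L\le n$ be a power of 2 of order $n/\log n$. Average the data over $L$ consecutive blocks of equal length, and transform the averages by the FFT. For $k<L/2$, use the real parts of the resulting Fourier coefficients in place of $\hat\rho_k$ in (13), and omit the other terms. This takes $O(n+L\log L)=O(n)$ operations.

Each coefficient has variance at most $1/n$. Its mean is $\operatorname{Re}\sum_j\rho_{k+jL}\chi_{k+jL}$, where the factors due to averaging satisfy $|\chi_k|\le1$ and $|1-\chi_k|\le2\pi|k|/L$. By the Schwarz inequality and $\beta>\frac12$, the terms with $j\ne0$ and the omitted frequencies add $O(L^{-2\beta})$ to the squared bias. The factors $\chi_k$ add $O(L^{-2\min(\beta,1)})$. Both quantities are $o(1/n)$, so $R\le Cr_n$.

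Form the block sums pairwise, by operations $(v+v')/\sqrt2$. Every layer before the final scaling then has orthonormal rows, and every gradient in those layers has length at most 1. Each of the $O(\log n)$ layers, the final scaling and the output contribute at most $2n^{-1}\sum w_k^2\le Cr_n$ apiece to $K$. ∎

The difference between the two problems is visible in Lemma 3. In regression, neighboring observations bear on $f$ in nearly the same way and can be pooled at once. In a time series, any few columns of $W$ have norm, as a matrix, no larger in order than that of a typical single column. Pooling a few observations therefore gains nothing, and by Lemma 2 the gradients must be spread over a power of $n$ coordinates at a logarithmic cost.

Finally we return to limited storage.

THEOREM 5. *There is a constant $C_2$ such that, whenever $S\ge C_2\log T$, some sequential program has*
$$R\le C\big\{\min(n,T)^{-2\beta/(2\beta+1)}+(TS/\log T)^{-\beta/(\beta+1)}\big\}.$$

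PROOF. Put $m=\lfloor S/(C_2\log T)\rfloor$ and
$$M=\Big\lfloor\tfrac1{16}\min\big\{\min(n,T)^{1/(2\beta+1)},\ (Tm)^{1/(2\beta+2)}\big\}\Big\rfloor .$$
If $M=0$, return $\hat f=1$. Otherwise let $n'=\lceil M^{2\beta+1}\rceil$, so that $M\le n'\le\min(n,T)/8$. Estimate $\rho_k$ by $n'^{-1}\sum_{t\le n'}X_tX_{t+k}$ for $0\le k<M$, and by zero for $k\ge M$. The risk is at most $C(M/n'+M^{-2\beta})\le CM^{-2\beta}$, as required.

Treat the lags in consecutive groups of at most $m$. For one group, let $t$ run from 1 to $n'$, keeping the partial sums and the current values $X_{t+k}$. Each advance of $t$ takes two readings. With the initial readings and the printing, a group takes at most $4n'$ steps. The total is at most $4n'(1+M/m)\le T$.

As each observation is read, truncate it to $[-T,T]$ and round it to a multiple of $1/T$. This changes each estimated covariance by $O(T^{-2})$ in mean square, which does not affect the order of the risk. Each of the $2m$ stored numbers now takes $O(\log T)$ bits, so they fit in $S$ bits if $C_2$ is large. ∎

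By Theorems 2 and 5, the rate $r_n$ requires $TS\log T\ge cn\lambda$, and it is attained once $T\ge n$, $S\ge C_2\log T$ and $TS\ge n\lambda\log T$. With storage of order $\log n$, forming the $n\lambda$ lagged products one at a time is thus optimal among sequential programs, up to logarithmic factors. With $O(n\log n)$ steps, the storage must be at least $c\lambda/(\log n)^2$ bits. The logarithmic gap between Theorems 2 and 5 is not closed here, and the least number of operations for unstable programs with ample storage remains open.
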